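# Online kernel learning in arbitrary order: how many support vectors are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. data and a rapidly decaying kernel spectrum, one pass over $T$ examples and polylogarithmically many support vectors suffice to minimize a regularized risk to accuracy about $1/T$. Lin et al., who gave a result of this kind, left dependent streams to future work and suggested reservoir sampling. We determine the cost of dropping independence, and find that it is decided by the loss. For the hinge loss and each of its integer powers, one-pass algorithms need $T^{1-o(1)}$ bits in the worst case, however fast the eigenvalues decay. This holds even if the instances are i.i.d. and the label distribution changes only once. For analytic losses we give a balanced reservoir algorithm that works in any order. When the eigenfunctions are bounded, it needs $\exp(O(\sqrt{\log T}))$ support vectors for a geometric spectrum and $T^{1/\alpha+o(1)}$ for the spectrum $j^{-\alpha}$. Both orders are optimal for the logistic loss. For that loss we also characterize the cost for every kernel, up to logarithmic factors and a polynomial change in the accuracy.

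*Keywords:* Online learning; Kernel machine; Reservoir sampling; Memory lower bound

## 1. Introduction

A kernel classifier trained on $T$ examples may use all of them as support vectors. The Nyström method [2] avoids this by fixing $M$ instances and learning in their span. Lin, Zhang, Jin, Weng and Zhang [1] combined it with stochastic gradient descent. For smooth losses and incoherent kernels of nearly low rank, they stated an $O(\log T/T)$ rate with $M=O(\log^2T)$.

Their method runs in one pass because the first $M$ instances of an i.i.d. stream are a random sample. For other streams they proposed reservoir or adaptive sampling as future work. Such streams are common, since data often arrive sorted by time or by source. We therefore ask how much of a stream in arbitrary order must be kept to output a classifier within $O(1/T)$ of the batch optimum.

Table 1 gives the answer. Among losses that satisfy the smoothness assumption of [1], the logistic loss allows subpolynomial memory, while the squared hinge loss forces almost the entire stream to be stored.

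**Table 1.** Support vectors needed for accuracy $O(1/T)$, in the worst case over kernels with bounded eigenfunctions, for a small fixed regularization parameter. The i.i.d. column follows from known results [1,3–5]. The other columns are proved here.

| Eigenvalues | i.i.d. stream | Any order, logistic loss | Any order, powers of the hinge loss |
|---|---|---|---|
| geometric | $O(\log^2T)$ | $\exp(\Theta(\sqrt{\log T}))$ | $T^{1-o(1)}$ |
| $j^{-\alpha}$, $\alpha>1$ | $T^{1/\alpha+o(1)}$ | $T^{1/\alpha+o(1)}$ | $T^{1-o(1)}$ |

The reason is that late examples can move the optimum. A summary of the early examples must therefore describe their loss at every classifier to which the optimum might move. The number of features needed for this is governed by the composition of the loss with the kernel, and can far exceed the number needed for the kernel alone.

Section 2 reviews earlier work. Section 3 presents the algorithm and its guarantees, Section 4 the lower bounds, and Section 5 the remaining questions. The proofs are in the appendices.

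## 2. Related work

### 2.1. Kernel learning

*Nyström method:* For i.i.d. data, a number of support vectors close to the effective dimension suffices, both for the square loss [3] and for Lipschitz losses [4]. A dictionary that approximates the kernel matrix can also be built sequentially [9]. Our lower bounds show that such a dictionary is not enough for learning in arbitrary order.

*Budget online learning:* The Projectron [6] and later methods [7,8] have mistake or regret bounds on arbitrary sequences. These bounds concern a changing sequence of classifiers. The usual conversion to a single good classifier relies on independence or mixing, so they do not answer our question.

### 2.2. Summaries of a stream

*Coresets:* A uniform reservoir [13] of $O(1/\varepsilon)$ examples, followed by stochastic gradient descent [5], gives accuracy $\varepsilon$ for any convex Lipschitz loss. Sampling bounds for approximating the whole regularized objective are given in [12]. For analytic losses in $\mathbb R^d$, Karnin and Liberty [11] obtain additive error $\eta$ with about $\sqrt d/\eta$ examples. Huggins et al. [10] store all moments up to a given degree. For a geometric spectrum, the relevant dimension and degree are both of order $\log T$, and all these bounds are powers of $T$.

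*Balanced sampling:* Our eviction step follows the cube method [14] and recombination [15], with isotropic moves as in [16,17]. Kernel thinning [18] has a related goal. Shalev-Shwartz et al. [19] used the kernel that we balance to approximate sigmoids. Our summability estimate follows Cohen, DeVore and Schwab [20].

*Lower bounds:* Andoni et al. [21] proved an $\Omega(\varepsilon^{-1/2})$ memory bound for optimizing a linear SVM in dimension $\Omega(\log(1/\varepsilon))$, against the upper bound of order $1/\varepsilon$ from sampling. For fixed regularization, Theorem 3 closes this gap up to logarithmic factors. Nearly tight bounds were known for the different task of evaluating the objective at a query point [21–23]. Our proof reduces evaluation to accuracy $\sqrt\varepsilon$ to optimization to accuracy $\varepsilon$. It then writes Fourier modes as averages of ridge functions, as in [24]. Memory bounds for continual learning in the PAC model appear in [25].

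## 3. Online kernel learning with a balanced reservoir

### 3.1. Background and notation

Let $\kappa$ be a kernel on $\mathcal X$ with $\kappa(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. For an example $z=(x,y)$ with $y=\pm1$, put $\phi(z)=y\kappa(x,\cdot)$. The loss $\ell:\mathbb R\to\mathbb R$ is convex and $G$-Lipschitz. It is *$\beta$-smooth* if $\ell'$ is $\beta$-Lipschitz. We fix $\lambda\in(0,1]$ and define

$$\mathcal L_T(f)=\frac\lambda2\|f\|^2+\frac1T\sum_{t=1}^T\ell(y_tf(x_t)),\qquad f_T=\arg\min_{f\in\mathcal H}\mathcal L_T(f).$$

Then $\|f_T\|\le R:=G/\lambda$. The *error* of a classifier $\hat f$ is $\mathcal L_T(\hat f)-\mathcal L_T(f_T)$.

The stream is arbitrary, but does not depend on the random choices of the algorithm. Error $\varepsilon$ implies $\|\hat f-f_T\|^2\le2\varepsilon/\lambda$, so the output is close to the batch solution whatever process generated the data.

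We say that $\kappa$ has *decay $(a_j)$* if

$$\kappa(x,x')=\sum_{j\ge1}a_je_j(x)e_j(x'),\qquad a_j\ge0,\quad |e_j|\le1 .$$

A Mercer kernel with eigenvalues $\lambda_j$ and squared eigenfunctions bounded by $\mu$ has decay $(\mu\lambda_j)$. This is the analogue of the coherence condition of [1].

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.2. The lifted kernel

Define the *lifted kernel* on examples by

$$\kappa_*(z,z')=\frac1{2-yy'\kappa(x,x')}=\langle\Phi(z),\Phi(z')\rangle,\qquad \Phi(z)=\bigoplus_{i\ge0}2^{-(i+1)/2}\phi(z)^{\otimes i}.$$

One evaluation of $\kappa_*$ costs one evaluation of $\kappa$. We measure its complexity by

$$\delta_n=\inf_{\dim E\le n}\ \sup_z\ \operatorname{dist}(\Phi(z),E)^2,\qquad N(\delta)=\min\{n:\delta_n\le\delta\},$$

where $E$ ranges over linear subspaces and $\min\emptyset=\infty$. These numbers do not depend on the choice of feature map. The same definition applies to any other kernel on examples.

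### 3.3. Online regularized kernel learning in arbitrary order

Algorithm 1 keeps $M$ weighted examples. When a new one arrives, it moves the weights at random until one of them vanishes. Each move has mean zero and preserves the leading components of the weighted sum of lifted features. A cap prevents the weight from concentrating on a few examples.

**Algorithm 1.** Balanced Reservoir Learning (**BRL**).

1. **Input:** a budget $M=4n$ and a balancing kernel, by default $\kappa_*$. Set $V=\emptyset$.
2. **For** $t=1,\dots,T$, add $z_t$ to $V$ with weight $w_t=1$. **While** $|V|>M$:
   - Let $U\subset\mathbb R^V$ be the space of vectors that sum to zero, vanish wherever $w_i=t/n$, and are orthogonal to the top $n$ eigenvectors of the balancing kernel matrix of $V$.
   - Take an orthonormal basis $(u_j)$ of $U$. Let $s_j^+$ and $s_j^-$ be the largest numbers for which $w+s_j^+u_j$ and $w-s_j^-u_j$ lie in $[0,t/n]^V$.
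   - Draw $j$ with probability proportional to $1/(s_j^+s_j^-)$.
   - Replace $w$ by $w+s_j^+u_j$ with probability $s_j^-/(s_j^++s_j^-)$, and by $w-s_j^-u_j$ otherwise.
   - Discard the examples of weight zero.
3. **Output:** $\hat f=\arg\min_f\ \frac\lambda2\|f\|^2+\frac1T\sum_{i\in V}w_i\,\ell(y_if(x_i))$.

Each round takes $O(M)$ kernel evaluations and $O(M^3)$ arithmetic operations. The last step is a convex problem whose solution has at most $M$ support vectors. With the default kernel, the reservoir depends on neither $T$, $\lambda$, the loss nor any knowledge of the spectrum.

**Theorem 1.** *Let $\ell$ be $\beta$-smooth. The following hold for every kernel and every stream.*

*(a) The expected error of BRL is at most $5(\lambda+\beta)G^2/(\lambda^2M)$.*

*(b) If $\ell$ is also real analytic and the balancing kernel is $\kappa_*$, the expected error is at most $C\delta_{M/4}^{\gamma}/M$. The constants $C,\gamma>0$ depend only on $\ell$ and $\lambda$.*

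By (b), $O(1+N(T^{-1/\gamma}))$ support vectors give error $O(1/T)$. The next theorem evaluates this budget, and improves it for polynomial spectra.

**Theorem 2.** *Let $\ell$ be smooth and real analytic, as is the logistic loss $\log(1+e^{-u})$. On every stream, BRL has expected error $O(1/T)$ with*

*(a) $M=O(\log^{d+1}T)$, for a Gaussian kernel on a bounded subset of $\mathbb R^d$;*

*(b) $M=\exp(O(\sqrt{\log T}))$, for a kernel with decay $a_j\le Ce^{-cj}$;*

*(c) $M=O(T^p)$, for a kernel with decay satisfying $\sum_ja_j^p<\infty$, where $0<p<1$.*

*Parts (a) and (b) use $\kappa_*$. Part (c) uses a localized version, defined in Appendix B, which depends on $\ell$ and $\lambda$. The constants may depend on $\kappa$, $\ell$, $\lambda$ and $p$.*

For $a_j\asymp j^{-\alpha}$, part (c) allows every $p>1/\alpha$. This exponent is optimal even for i.i.d. data. Take the periodic Sobolev kernel with these eigenvalues, uniform instances, labels $y\equiv1$ and the logistic loss. By translation invariance, the minimizer of the expected objective is a nonzero multiple of the kernel mean. Its squared distance from the span of any $M$ kernel translates is at least $cM^{-\alpha}$, by the classical lower bound for quadrature [26]. Its mean squared distance from $f_T$ is $O(1/T)$, by (C.1) below. Error $O(1/T)$ therefore requires $M\ge cT^{1/\alpha}$.

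## 4. Lower bounds

A *$B$-bit algorithm* reads the stream once and carries at most $B$ bits from each round to the next. It has unlimited computing power, knows the round number, and may read a random string for free. Its output may be any element of $\mathcal H$. It is *$\varepsilon$-accurate* if, on every stream of length $T$, its error is at most $\varepsilon$ with probability at least $3/4$.

Our hard streams consist of two i.i.d. segments over a known alphabet of $O(1/\varepsilon)$ examples. A stored example thus costs $O(\log(1/\varepsilon))$ bits. For methods that keep $M$ support vectors and $O(M)$ coefficients of polylogarithmic precision, a bound on $B$ is a bound on $M$ up to logarithmic factors. This includes BRL (see Appendix A) and the algorithm of [1] with any sampling rule.

### 4.1. Powers of the hinge loss

Say that $\ell$ is a *hinge loss of order $k$* if it equals $(1-u)_+^k$ on $[-2,2]$, where $k\ge1$ is an integer. Order one gives the SVM. For $k\ge2$, continuing linearly outside this interval gives a loss that satisfies the assumptions of [1].

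For $a_1\ge a_2\ge\dots\ge0$ with $\sum_ja_j\le1/2$, define

$$\kappa_a(x,x')=\tfrac12x_0x_0'+\sum_{j\ge1}a_jx_jx_j',\qquad x_j,x_j'\in[-1,1].$$

**Theorem 3.** *For each $k$ there is $\lambda_0>0$ with the following property. Let $\ell$ be a hinge loss of order $k$ and let $\lambda\le\lambda_0$. There is $c=c(\ell,\lambda)>0$ such that, for all integers $r\ge1$ and $q\ge2$, all*

$$0<\varepsilon\le c\,a_r^{4k+6}\,q^{-(r+2k+2)},$$

*and all even $T\ge1/\varepsilon$, every $\varepsilon$-accurate algorithm for $\kappa_a$ satisfies*

$$B+1\ \ge\ \frac{c\,q^r}{r\log(1/\varepsilon)} .$$

*The hard streams have i.i.d. instances, and their label distribution changes once. The bound holds even if the algorithm can read all $T$ instances for free at all times. In particular:*

*(a) If all $a_j$ are positive, then $B\ge\varepsilon^{-1+o(1)}$ as $\varepsilon\to0$.*

*(b) For a linear kernel in dimension $O(\log(1/\varepsilon))$ and small $\varepsilon$, we have $B\ge c\,\varepsilon^{-1}/\log^{4k+8}(1/\varepsilon)$.*

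Uniform sampling uses $O(1/\varepsilon)$ examples, so it is nearly optimal for these losses. By Theorem 1(a), BRL is nearly optimal for the smooth ones. At the accuracy $\varepsilon=\log T/T$ considered in [1], the memory is $T^{1-o(1)}$.

On the hard streams the kernel has rank $r+1$ and bounded eigenfunctions, and the first $M$ instances are a perfect random sample. The obstacle is the amount of label information that must be retained, so no rule for choosing support vectors can remove it.

### 4.2. The logistic loss

**Theorem 4.** *Let $\ell$ be the logistic loss. There are an absolute constant $c_0>0$ and constants $c,\varepsilon_0>0$ depending only on $\lambda$ with the following property. For every kernel, every $\varepsilon\le\varepsilon_0$ and every $T\ge1/\varepsilon$, an $\varepsilon$-accurate algorithm satisfies*

$$B+1\ \ge\ c\,\frac{\min\{N(\varepsilon^{c_0}),\ \varepsilon^{-c_0}\}}{\log^2(1/\varepsilon)} .$$

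*For $\kappa_a$ with $a_j=2^{-j-1}$, this gives $B\ge\exp(\Omega(\sqrt{\log(1/\varepsilon)}))$.*

Theorem 1 gives an upper bound of the same form, namely $O(1+\min\{N(\varepsilon^{C}),1/\varepsilon\})$ support vectors. Thus kernel logistic regression in arbitrary order is possible with polylogarithmically many support vectors exactly when $N(\delta)$ is polylogarithmic in $1/\delta$. The Gaussian kernel in fixed dimension has this property. A geometric spectrum with bounded eigenfunctions does not imply it.

## 5. Conclusion

Without independence, the number of support vectors depends on the loss as much as on the kernel. For powers of the hinge loss, no one-pass method improves substantially on a uniform sample in the worst case. For analytic losses, a reservoir balanced in the lifted kernel can be far smaller, and for the logistic loss the lifted kernel determines the cost.

We have treated $\lambda$ as fixed, and we do not claim that our dependence on it is optimal. The constant in $\exp(\Theta(\sqrt{\log T}))$ is open. So is the trade-off between memory and the number of passes over the labels.

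## Appendix A. Proof of Theorem 1

Let $w_t$ denote the final weight of $z_t$, with $w_t=0$ if it was discarded.

**Lemma 1.** *For any fixed vectors $g_1,\dots,g_T$ in a Hilbert space,*

$$\mathbb E\Big\|\frac1T\sum_t(w_t-1)g_t\Big\|^2\le\frac{10}M\max_t\|g_t\|^2 .$$

*If $g_t$ is the feature vector of $z_t$ for the balancing kernel, the maximum may be replaced by the number $\delta_n$ of that kernel.*

**Proof.** Assume $T>M$, since otherwise all weights equal one. During the inner loop of round $t$, the weights sum to $t$ and lie in $(0,t/n]$. At most $n$ of them equal $t/n$, so

$$\dim U\ge(4n+1)-1-n-n=2n .$$

The numbers $s_j^\pm$ are positive and finite. Each move sends a weight to zero or brings a new weight to the cap, so a round has at most $n+1$ moves.

Condition on the past and let $\Delta$ be the next move. Given $j$, it has mean zero and covariance $s_j^+s_j^-u_ju_j^\top$. By the choice of the law of $j$, its covariance is $\sigma^2P_U$ for some $\sigma>0$, where $P_U$ is the orthogonal projection onto $U$. Let $\Gamma$ be the Gram matrix of $(g_i)_{i\in V}$. Then

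$$\mathbb E\Big\|\sum_i\Delta_ig_i\Big\|^2=\sigma^2\operatorname{tr}(P_U\Gamma)\le\frac{\operatorname{tr}(P_U\Gamma)}{2n}\,\mathbb E\|\Delta\|^2 .$$

We have $\operatorname{tr}(P_U\Gamma)\le(4n+1)A$ with $A=\max_t\|g_t\|^2$. For the balancing features, this trace is at most the sum of the eigenvalues of $\Gamma$ after the first $n$. That sum equals $\min_{\dim E\le n}\sum_{i\in V}\operatorname{dist}(g_i,E)^2$, so we may take $A=\delta_n$.

The moves are martingale differences, and each insertion increases $\|w\|^2$ by one. Hence

$$\sum_{\text{moves}}\mathbb E\|\Delta\|^2=\mathbb E\|w\|^2-T\le T^2/n-T .$$

Finally, $\sum_t(w_t-1)g_t$ is the sum of $\sum_i\Delta_ig_i$ over all moves. Its second moment is at most $\frac52AT^2/n=10AT^2/M$. □

We also use a standard fact about polynomials:

$$\sup_{|u|\le1}\Big|\sum_{i=0}^mc_iu^i\Big|\le1\quad\Longrightarrow\quad\sum_i|c_i|\le4\cdot3^m. \tag{A.1}$$

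Indeed, the Chebyshev coefficients of such a polynomial are at most 2 in absolute value. The coefficients of the $i$-th Chebyshev polynomial have absolute sum at most $(1+\sqrt2)^i$.

**Proof of Theorem 1.** Put $g(z)=\ell'(\langle f_T,\phi(z)\rangle)\phi(z)$. Since $\nabla\mathcal L_T(f_T)=0$, the gradient of the weighted objective at $f_T$ is

$$e=\frac1T\sum_t(w_t-1)g(z_t).$$

Strong convexity gives $\|\hat f-f_T\|\le\|e\|/\lambda$. Smoothness then gives

$$\mathcal L_T(\hat f)-\mathcal L_T(f_T)\le\frac{\lambda+\beta}{2\lambda^2}\|e\|^2. \tag{A.2}$$

Lemma 1 and $\|g\|\le G$ prove (a).

For (b), Bernstein's theorem on analytic functions [27, Theorem 8.2] gives $\Lambda>1$ and polynomials $p_m$ of degree at most $m$ with $|\ell'-p_m|\le C\Lambda^{-m}$ on $[-R,R]$. Write $p_m(Ru)=\sum_ic_iu^i$. By (A.1), $\sum_i|c_i|\le C3^m$.

Contracting $i$ factors against $f_T/R$ is a linear map of norm at most one that sends $\phi^{\otimes(i+1)}$ to $\langle f_T/R,\phi\rangle^i\phi$. Hence there is a linear operator $A_m$ with

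$$\|A_m\|\le C3^m2^{m/2}\le C5^m,\qquad\sup_z\|g(z)-A_m\Phi(z)\|\le C\Lambda^{-m}.$$

Applying Lemma 1 to $\Phi$ and to the remainder gives

$$\mathbb E\|e\|^2\le\frac CM\big(25^m\delta_n+\Lambda^{-2m}\big).$$

Take $m=\lfloor\log(1/\delta_n)/\log(25\Lambda^2)\rfloor$, or let $m\to\infty$ if $\delta_n=0$. This proves (b) with $\gamma=\log(\Lambda^2)/\log(25\Lambda^2)$. □

*Precision.* Suppose the weights are rounded down to multiples of $T^{-4}$ after each round. The total decrease of $\|w\|^2$ is less than $T$, so the sum of $\mathbb E\|\Delta\|^2$ is still at most $T^2/n$. The roundings themselves contribute at most $GT^{-3}$ to $\|e\|$. Thus $O(\log T)$ bits per weight suffice.

## Appendix B. Proof of Theorem 2

**Part (a).** Let $\kappa(x,x')=e^{-\|x-x'\|^2/2}$ after rescaling. The terms of $\kappa_*$ of degree $i>m$ contribute at most $2^{-m}$ on the diagonal. For $i\le m$, expand

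$$\kappa(x,x')^i=e^{-i\|x\|^2/2}e^{-i\|x'\|^2/2}\sum_{s\ge0}\frac{(i\langle x,x'\rangle)^s}{s!}$$

and keep the terms with $s\le Cm$. They span $O(m^d)$ features. The remainder on the diagonal is the probability that a Poisson variable of mean $i\|x\|^2=O(m)$ exceeds $Cm$. This is at most $2^{-m}$ for large $C$. Hence $N(2^{1-m})=O(m^{d+1})$, and Theorem 1(b) applies.

For the other parts, let $\nu$ range over finitely supported multi-indices. The kernel $1/(1-\langle\psi,\psi'\rangle)$ on the open unit ball of $\ell_2$ has features $\sqrt{|\nu|!/\nu!}\,\psi^\nu$.

**Lemma 2.** *Suppose $\|\psi\|^2\le1/2$ and $\psi_j^2\le b_j$. Split $\nu$ into its first $J$ coordinates $\nu'$ and the remaining ones $\nu''$. Then*

$$\frac{|\nu|!}{\nu!}\psi^{2\nu}\le u_\nu:=\Big(\frac34\Big)^{|\nu'|}\frac{|\nu''|!}{\nu''!}(3b)^{\nu''}.$$

**Proof.** Factor the multinomial coefficient as $\binom{|\nu|}{|\nu'|}\frac{|\nu'|!}{\nu'!}\frac{|\nu''|!}{\nu''!}$. The binomial theorem gives $\binom{|\nu|}{|\nu'|}\le(3/2)^{|\nu'|}3^{|\nu''|}$. The multinomial theorem gives $\frac{|\nu'|!}{\nu'!}\psi^{2\nu'}\le2^{-|\nu'|}$. □

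From now on, identify $\phi(z)$ with the sequence $(y\sqrt{a_j}\,e_j(x))_j$.

**Part (b).** With $\psi=\phi/\sqrt2$ we have $2\kappa_*=1/(1-\langle\psi,\psi'\rangle)$. Apply Lemma 2 with $b_j=a_j$. Choose $J$ so that $\sum_{j>J}\sqrt{3b_j}\le1$ and $\sqrt{3b_j}\le e^{-c'j}$ for $j>J$, with some $c'>0$. By the multinomial theorem,

$$u_\nu\le(3/4)^{|\nu'|}\prod_{j>J}(3b_j)^{\nu_j/2}\le\exp\Big(-c\sum_jj\nu_j\Big).$$

The number of $\nu$ with $\sum_jj\nu_j=s$ is the number of partitions of $s$, which is at most $e^{\pi\sqrt{2s/3}}$. Keeping the features with $\sum_jj\nu_j\le L$ therefore uses $e^{O(\sqrt L)}$ coordinates and leaves squared error $O(e^{-cL/2})$. So $N(\delta)\le\exp(O(\sqrt{\log(1/\delta)}))$, and Theorem 1(b) applies.

**Part (c).** Choose $h\in(0,1]$ so that $\ell'$ has a bounded holomorphic extension to the $4Rh$-neighborhood of $[-R,R]$. The set of feature vectors is totally bounded, because $\sum_ja_j<\infty$. Partition it into finitely many cells, each lying within distance $h$ of one of its members $\phi_0$.

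Within a cell put $\psi=(\phi-\phi_0)/(2h)$. Then $\|\psi\|\le1/2$ and $\psi_j^2\le b_j:=a_j/h^2$. The *localized balancing kernel* equals $1/(1-\langle\psi,\psi'\rangle)$ for two examples in the same cell, and zero otherwise.

In each cell, Taylor expansion of $\ell'$ at $\langle f_T,\phi_0\rangle$ and Cauchy's estimates give

$$g(z)=\sum_{i\ge0}c_i\langle2hf_T,\psi\rangle^i(\phi_0+2h\psi),\qquad|c_i|\le C(4Rh)^{-i}.$$

The $i$-th term is a linear function of $(\psi^{\otimes i},\psi^{\otimes(i+1)})$ of norm at most $C2^{-i}$. So $g$ is a linear image of the localized features, under an operator whose norm is bounded independently of the stream. By Lemma 1 and (A.2), the expected error is $O(\delta_n/M)$, where $\delta_n$ now refers to the localized kernel.

Choose $J$ with $\sum_{j>J}(3b_j)^p\le1/2$. Multinomial coefficients are at least one and $p<1$, so

$$\sum_\nu u_\nu^p\le\big(1-(3/4)^p\big)^{-J}\sum_{i\ge0}\Big(\sum_{j>J}(3b_j)^p\Big)^i<\infty .$$

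List the numbers $u_\nu$ once for each cell. The $i$-th largest is $O(i^{-1/p})$. Keeping the features of the $n$ largest gives $\delta_n=O(n^{1-1/p})$. The expected error is therefore $O(M^{-1/p})$. □

## Appendix C. From optimization to evaluation

Write $\ell_{\rm e}$ and $\ell_{\rm o}$ for the even and odd parts of $\ell$, so that $\mathbb E\,\ell(yu)=\ell_{\rm e}(u)+(\mathbb Ey)\,\ell_{\rm o}(u)$. If two $\lambda$-strongly convex functions differ by an $L$-Lipschitz function, their minimizers are within $L/\lambda$ of each other. We use this repeatedly. All distributions below have finite support.

Let $\{P_b:b\in\mathcal B\}$ be a finite family of distributions of examples. A *query family of dimension $d$* consists of a distribution of $x$ and a map $\zeta:\mathcal X\to[-1,1]^d$. For $\|v\|_1\le1$, it defines a distribution $Q_v$ of examples by $\mathbb E[y\mid x]=\langle v,\zeta(x)\rangle$.

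Consider a stream of $\theta T$ independent examples from $P_b$, followed by $(1-\theta)T$ from $Q_v$. Let $\mathcal L_{b,v}=\mathbb E\mathcal L_T$, and let $f_{b,v}$ be its minimizer. The difference

$$D_{b,b'}=\mathcal L_{b,v}-\mathcal L_{b',v}$$

does not depend on the second segment.

**Lemma 3.** *There are constants $C_0,C$, depending only on $G$ and $\lambda$, with the following property. Let $1/T\le\varepsilon\le1/4$, and let $J$ query families of dimension $d$ be given. Suppose that for every $b\ne b'$, one of the families satisfies*

$$\sup_vD_{b,b'}(f_{b,v})-\inf_vD_{b,b'}(f_{b,v})>C_0\sqrt\varepsilon .$$

*Then every $\varepsilon$-accurate algorithm has*

$$B\ge\frac{\log_2|\mathcal B|-1}{C(\log J+d\log(1/\varepsilon))}.$$

*If all the distributions have the same marginal on $\mathcal X$, this remains true when the algorithm can read all the instances for free.*

**Proof.** *Step 1: the output is close to $f_{b,v}$.* By optimality, we can choose for each example a subgradient of its loss at $f_{b,v}$ so that the resulting subgradient of $\mathcal L_T$ has mean zero. Its second moment is at most $G^2/T$. By strong convexity,

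$$\mathbb E\|f_T-f_{b,v}\|^2\le\frac{G^2}{\lambda^2T}. \tag{C.1}$$

With probability at least $3/4-1/16>2/3$, the output is therefore within $\eta=\sqrt{2\varepsilon/\lambda}+4G\sqrt\varepsilon/\lambda$ of $f_{b,v}$.

*Step 2: answering all queries.* Take a $\sqrt\varepsilon$-net $\mathcal V$ of the unit ball of $\ell_1^d$, with $|\mathcal V|\le(3/\sqrt\varepsilon)^d$. Run $K=\lceil C\log(2J|\mathcal V|)\rceil$ independent copies of the algorithm on independent first segments from $P_b$, and record their states. For each family and each $v\in\mathcal V$, continue every copy from its recorded state on a second segment from $Q_v$. If the instances are free, each copy keeps one instance sequence, and only the later labels are redrawn.

Call $b'$ *consistent* if, for every family and every $v\in\mathcal V$, more than half of the outputs are within $\eta$ of $f_{b',v}$. By Hoeffding's inequality and a union bound, the true $b$ is consistent with probability at least $1/2$.

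Two majorities intersect, and the map $v\mapsto f_{b,v}$ is $(G/\lambda)$-Lipschitz. So if $b$ and $b'$ are both consistent, then in every family

$$\|f_{b,v}-f_{b',v}\|\le\eta':=2\eta+2G\sqrt\varepsilon/\lambda\qquad\text{for all }\|v\|_1\le1. \tag{C.2}$$

*Step 3: at most one index is consistent.* Assume (C.2), and fix a family and a vector $v$. For $s\in[0,1]$ we have $\mathcal L_{b,sv}=\mathcal L_{b,0}+s\Psi$, where

$$\Psi(f)=(1-\theta)\,\mathbb E\big[\langle v,\zeta(x)\rangle\,\ell_{\rm o}(f(x))\big]$$

is $G$-Lipschitz. The function $m_b(s)=\min_f\mathcal L_{b,sv}(f)$ is concave. It has the continuous supergradient $\Psi(f_{b,sv})$, which is therefore its derivative. By (C.2), $m_b-m_{b'}$ changes by at most $G\eta'$ on $[0,1]$.

Evaluating each objective at the minimizer of the other gives

$$D_{b,b'}(f_{b,v})\le m_b(1)-m_{b'}(1)\le D_{b,b'}(f_{b',v})\le D_{b,b'}(f_{b,v})+2G\eta' .$$

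Thus $D_{b,b'}(f_{b,v})$ is within $3G\eta'$ of $m_b(0)-m_{b'}(0)$, which does not depend on $v$. With $C_0=6G\eta'/\sqrt\varepsilon$, the hypothesis forces $b=b'$.

*Step 4: counting.* A uniformly random $b$ is recovered with probability at least $1/2$ from $KB$ bits and from randomness independent of $b$. Hence $2^{KB}\ge|\mathcal B|/2$. □

Accuracy is used only in Step 1. Both lower bounds therefore also hold when the goal is to minimize the expected objective $\mathbb E\mathcal L_T$.

## Appendix D. Proof of Theorem 3

**The streams.** Let $\rho\in(0,1/4]$ be a small constant depending only on $k$. Put $\lambda_0=\rho^2$, $\tau=\rho^2/r$ and $\theta=1/2$. Note that $a_r\le1/(2r)$.

An instance is $x=(x_0,\mathbf s,0,0,\dots)$. The coordinate $x_0$ equals $1$ with probability $\tau$, and equals $\rho$ otherwise. Independently, $\mathbf s$ is uniform on the grid

$$S=\{-1+2i/(q-1):i=0,\dots,q-1\}^r .$$

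The coordinates of $\mathbf s$ are independent, with mean zero and variance at least $1/3$.

By the Gilbert–Varshamov bound, there is a set $\mathcal B$ of at least $e^{q^r/8}$ functions $b:S\to\{\pm1\}$, any two of which differ on at least a quarter of $S$. Under $P_b$, let

$$\mathbb E[y\mid x]=b(\mathbf s)\mathbf 1\{x_0=1\}.$$

We use one query family, of dimension $r+1$, with the same instances and with $\zeta(x)=(1,\mathbf s)\mathbf 1\{x_0=\rho\}$.

Only classifiers $f(x)=w_0x_0+\langle\mathbf w,\mathbf s\rangle$ matter. Their squared norm is $2w_0^2+\sum_{j\le r}w_j^2/a_j$.

**Lemma 4.** *If $\rho$ is small enough, then for every $b$, every $f$ with $w_0\in[1/2,3/2]$ and $\|\mathbf w\|_1\le\rho a_r$ equals $f_{b,v}$ for some $\|v\|_1\le1$.*

**Proof.** Constants in this proof depend only on $k$. Put $u=\rho w_0+\langle\mathbf w,\mathbf s\rangle$ and $\bar{\mathbf s}=(1,\mathbf s)$. Then $|u|\le2\rho$, and

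$$\mathcal L_{b,v}(f)=\frac\lambda2\|f\|^2+\tau H_b(w_0,\mathbf w)+(1-\tau)\,\mathbb E\Big[\ell_{\rm e}(u)+\tfrac12\langle v,\bar{\mathbf s}\rangle\ell_{\rm o}(u)\Big].$$

Here $H_b$ is the average loss given $x_0=1$. It is convex and does not depend on $v$. Fix a subgradient $(g_0,\dots,g_r)$ of $H_b$ at $f$. Its entries are bounded by a constant.

On $[-1,1]$ the functions $\ell_{\rm e}$ and $\ell_{\rm o}$ are polynomials, with $\ell_{\rm e}'(0)=0$ and $-\ell_{\rm o}'\ge1$. For $\|v\|_1\le1$, the classifier $f$ is the minimizer provided $Av=2h$, where

$$A=\mathbb E\big[-\ell_{\rm o}'(u)\,\bar{\mathbf s}\bar{\mathbf s}^\top\big],$$

$$h_0=\mathbb E\ell_{\rm e}'(u)+\frac{2\lambda w_0+\tau g_0}{(1-\tau)\rho},\qquad h_j=\mathbb E\big[s_j\ell_{\rm e}'(u)\big]+\frac{\lambda w_j/a_j+\tau g_j}{1-\tau}.$$

We have $|u-\rho w_0|\le\rho a_r$ and $\mathbb Es_j=0$, so $|\mathbb E[s_j\ell_{\rm e}'(u)]|\le C\rho a_r$. The choices of $\lambda_0$ and $\tau$ then give $\|h\|_1\le C\rho$.

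For the same reason, $A$ differs entrywise by at most $C\rho a_r$ from a diagonal matrix with diagonal entries at least $1/3$. The difference has norm at most $C\rho$ as an operator on $\ell_1$. For small $\rho$, it follows that $\|A^{-1}\|_{1\to1}\le6$. Hence $v=2A^{-1}h$ satisfies $\|v\|_1\le C\rho\le1$. □

**Separation.** Fix $b\ne b'$. We have

$$D_{b,b'}(w_0,\mathbf w)=\frac\tau2\,\mathbb E\big[(b-b')(\mathbf s)\,\ell_{\rm o}(w_0+\langle\mathbf w,\mathbf s\rangle)\big].$$

Let $\Omega$ be the oscillation of this function on the region in Lemma 4.

Since $\mathbb E(b-b')^2\ge1$, Parseval's identity on $\mathbb Z_q^r$ gives a frequency $\omega\in[0,\pi q]^r$ with

$$\big|\mathbb E\big[(b-b')(\mathbf s)\,e^{i\langle\omega,\mathbf s\rangle}\big]\big|\ge q^{-r/2}.$$

Put $\xi=\pi qr/(\rho a_r)$ and $\mathbf w=\omega/\xi$, so that $\|\mathbf w\|_1\le\rho a_r\le1/8$. Fix a smooth function $\chi$ supported in $[1/2,3/2]$ and equal to one on $[3/4,5/4]$. Let $\varphi(t)=\chi(t)e^{i\xi(1-t)}$.

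On $(0,2)$ we have $2\ell_{\rm o}(u)=(1-u)_+^k-(1+u)^k$. The distributional derivative of order $k+1$ of this function is a point mass of size $(-1)^{k+1}k!$ at $u=1$. Integration by parts gives

$$\int D_{b,b'}(t,\mathbf w)\,\varphi^{(k+1)}(t)\,dt=\frac{\tau k!}4\,\mathbb E\big[(b-b')\,\varphi(1-\langle\mathbf w,\mathbf s\rangle)\big]=\frac{\tau k!}4\,\mathbb E\big[(b-b')\,e^{i\langle\omega,\mathbf s\rangle}\big].$$

The function $\varphi^{(k+1)}$ has integral zero, so the left side is at most $C\xi^{k+1}\Omega$ in absolute value. Using $r\le1/a_r$, we obtain

$$\Omega\ge c\,\tau\,\xi^{-k-1}q^{-r/2}\ge c\,a_r^{2k+3}\,q^{-(r/2+k+1)} .$$

Under the hypothesis on $\varepsilon$, this exceeds $C_0\sqrt\varepsilon$. By Lemma 4, Lemma 3 applies with $J=1$ and $d=r+1$. This proves the main bound.

**The two consequences.** For (a), fix $r$ and take the largest admissible $q$. For small $\varepsilon$ this gives

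$$B\ge c_r\,\varepsilon^{-r/(r+2k+2)}/\log(1/\varepsilon),$$

where $c_r>0$ does not depend on $\varepsilon$. Since $r$ is arbitrary, (a) follows.

For (b), put $L=\lceil\log_2(1/\varepsilon)\rceil$. Let $a_j=1/(2L)$ for $j\le L$ and $a_j=0$ afterwards. Take $q=2$ and the largest admissible $r$. Then $r\le L$ and $2^r\ge c\,\varepsilon^{-1}L^{-(4k+6)}$, which gives (b). □

## Appendix E. Proof of Theorem 4

Put $\delta=\varepsilon^{c_0}$, where $c_0$ is chosen below, and take $\varepsilon_0$ small enough that $\delta\le1/2$. Set

$$n=\big\lfloor\tfrac12\min\{N(\delta),1/\delta\}\big\rfloor,\qquad m=\lceil\log_2(8/\delta^3)\rceil .$$

We may assume $n\ge2m$, since otherwise the bound is trivial.

**Lemma 5.** *There are integers $1\le k\le m$ and $n/m\le r\le1/\delta$, and instances $x_1,\dots,x_r$, such that $[\kappa(x_i,x_j)^{2k}]_{i,j}\succeq(\delta^8/16)I$.*

**Proof.** Since $2n\le N(\delta)$, we can choose $2n$ examples in turn so that each lifted vector has squared distance more than $\delta$ from the span of the earlier ones. Their lifted kernel matrix $K_*$ has determinant at least $\delta^{2n}$ and trace at most $2n$. The product of its top $n$ eigenvalues is at most $2^n$. Its $(n+1)$-st eigenvalue is therefore at least $\delta^2/2$.

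Let $A=[\langle\phi(z_i),\phi(z_j)\rangle]$, and write $A^{\circ k}$ for entrywise powers. Then $K_*=\sum_{k\ge0}2^{-k-1}A^{\circ k}$. The term $k=0$ has rank one, and the terms $k>m$ have total norm at most $\delta^2/16$.

Suppose each $A^{\circ k}$ with $1\le k\le m$ had fewer than $n/m$ eigenvalues above $\delta^2/4$. Then the Rayleigh quotient of $K_*$ would be at most $\delta^2/4+\delta^2/16$ on a subspace of codimension at most $n$, a contradiction. So some $A^{\circ k}$ has $r\ge n/m$ such eigenvalues.

Let $W$ be the $2n\times r$ matrix of the corresponding orthonormal eigenvectors. Choose a set $I$ of $r$ rows that maximizes $|\det W_I|$. By Cramer's rule, the entries of $WW_I^{-1}$ are at most one in absolute value. Hence $\|W_I^{-1}\|^2=\|WW_I^{-1}\|^2\le2nr\le\delta^{-2}$, and

$$(A^{\circ k})_{I,I}\succeq\tfrac14\delta^2\,W_IW_I^\top\succeq\tfrac14\delta^4\,\mathrm{Id}.$$

By the Schur product theorem, the entrywise square of this matrix has smallest eigenvalue at least $\delta^8/16$. Squaring removes the labels. □

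**The streams.** Let $\mathcal B$ consist of the subsets of $\{1,\dots,r\}$ of size $\lfloor r/2\rfloor$. Then $\log_2|\mathcal B|\ge\lfloor r/2\rfloor$. Under $P_b$, the instance is uniform on $\{x_i:i\in b\}$ and the label is a fair coin.

There are $r$ query families of dimension one. The $j$-th always presents $x_j$ and has $\zeta=1$. Put $\theta=\lceil\varepsilon^{1/4}T\rceil/T$, so that $\varepsilon^{1/4}\le\theta\le2\varepsilon^{1/4}\le1/2$.

**Separation.** Fix $b\ne b'$, and let $\nu\in\mathbb R^r$ be the difference of the two instance distributions. Then $\|\nu\|_1\le2$ and $\|\nu\|_2\ge1/r$. By Lemma 5, there is an index $j$ with

$$\Big|\sum_i\nu_i\,\kappa(x_i,x_j)^{2k}\Big|\ge\delta^{10}/16 .$$

For the logistic loss, $\ell_{\rm o}(u)=-u/2$ and $\ell_{\rm e}(u)=\log(2\cosh(u/2))$. Since $\sum_i\nu_i=0$, we have $D_{b,b'}(s\kappa(x_j,\cdot))=\theta F(s)$, where

$$F(s)=\sum_i\nu_i\log\cosh\big(s\kappa(x_i,x_j)/2\big).$$

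The product formula $\cosh(u/2)=\prod_{l\text{ odd}}(1+u^2/(l\pi)^2)$ shows that the coefficient of $u^{2k}$ in $\log\cosh(u/2)$ has absolute value at least $\pi^{-2k}/k$. It also shows that the $i$-th Taylor coefficient of $F$ is $O(3^{-i})$.

Apply (A.1) to the Taylor polynomial of $u\mapsto F(u/5)$ of degree $L\ge2m$. This gives

$$\frac{\delta^{10}}{16k(5\pi)^{2k}}\le4\cdot3^L\Big(\sup_{|s|\le1/5}|F(s)|+C\,15^{-L}\Big).$$

Since $k\le m=O(\log(1/\delta))$, the left side is at least a fixed power of $\delta$. Take $L$ to be a large enough multiple of $\log(1/\delta)$. We find $s\in[-1/5,1/5]$ with $|F(s)|\ge\delta^{C_1}$, where $C_1\ge1$ is an absolute constant. Set $c_0=1/(8C_1)$, so that $|F(s)|\ge\varepsilon^{1/8}$.

In the $j$-th family, choose

$$v=\frac{2\lambda s}{1-\theta}+\tanh\big(s\kappa(x_j,x_j)/2\big)\in[-1,1].$$

Then $s\kappa(x_j,\cdot)$ minimizes $\mathcal L_{b,v}$ with the loss of the first segment omitted. The omitted term is $(\theta/2)$-Lipschitz, so $f_{b,v}$ is within $\theta/(2\lambda)$ of $s\kappa(x_j,\cdot)$. Since $D_{b,b'}$ is $\theta$-Lipschitz, for small $\varepsilon$ we get

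$$|D_{b,b'}(f_{b,v})|\ge\theta\Big(\varepsilon^{1/8}-\frac\theta{2\lambda}\Big)\ge\tfrac12\varepsilon^{3/8}>C_0\sqrt\varepsilon .$$

On the other hand, $f_{b,0}=0$ and $D_{b,b'}(0)=0$. Lemma 3 now applies with $J=r\le1/\delta$ and $d=1$. Together with $r\ge n/m$, it gives the stated bound.

**The geometric spectrum.** Let $a_j=2^{-j-1}$. Take $y=1$, let the coordinates $x_1,\dots,x_L$ be independent random signs, and set all other coordinates to zero. For each $I\subset\{1,\dots,L\}$, the lifted vector has a coordinate proportional to $\prod_{j\in I}x_j$, with squared amplitude at least

$$\tfrac12\prod_{j\in I}2^{-j-2}\ge2^{-1-L(L+5)/2}.$$

These $2^L$ coordinates are orthogonal as random variables. So the mean squared distance from $\Phi(z)$ to any subspace of dimension less than $2^L$ is at least $2^{-1-L(L+5)/2}$. Hence $N(\delta)\ge\exp(c\sqrt{\log(1/\delta)})$ for small $\delta$, which proves the last statement. □
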